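\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\def\MZ{{\sc MultiZenoTravel}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}:}
\newcommand{\done}{\hfill$\square$\par\medskip}
\newcommand{\full}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\void}[1]{\overset{#1}{\longrightarrow}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dur}{dur}

\title{The Price of Never Changing Planes in \MZ:\\ Tight Factors $3/2$, $3$ and $4$ under a Cost Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \MZ\ benchmark, $p$ planes of unit capacity carry $t$ passengers between two cities, and a plan is judged by its makespan and its landing cost. We ask how far the Pareto front moves when passengers may not change planes.
First, we show that, for the same fleet and the same cost budget, the optimal makespan grows by a factor of at most $3/2$ on symmetric metric cliques, $3p/(p+2)<3$ on non-symmetric metric cliques, and $4$ on arbitrary undirected graphs. None of these factors can be lowered.
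Second, we allow $k\geq1$ changes per passenger. When planes, passengers and budget are multiplied by a large common integer, the worst-case factor on arbitrary graphs is exactly $1+1/k$.
Finally, we approximate the whole front of any instance within a factor $4+\varepsilon$ on the makespan, with no loss on the cost, in time polynomial in the input size, $t$ and $1/\varepsilon$.
\end{abstract}

\section{Introduction}

A benchmark for multi-objective planning is most useful when one knows which decisions make its instances hard. A planner that never considers some kind of decision can only reach a restricted Pareto front. The distance between this front and the true one tells how much the benchmark rewards that decision.

In \MZ, planes shuttle passengers one at a time from an initial city to a goal city, and pay a fee at each landing. Besides choosing routes and sharing them among the planes, a planner may leave a passenger in an intermediate city, to be collected later. We call this a \emph{connection}. Connections are the only source of synchronization between planes. They also let several planes share one long empty trip and fly its parts simultaneously, so that a plan can exploit a cheap route much longer than its own makespan. It is therefore not clear that their benefit is bounded independently of the fleet. Our question is the following: \emph{for a given cost budget, how much time is lost by forbidding connections, or by allowing only $k$ per passenger?}

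\subsection{Previous Works}

The benchmark originates in \cite{SSV06,K13}, and solvers for its Pareto front were proposed in \cite{QS15,QSD23}. Quemy, Schoenauer and Dreo \cite{QSD23} distinguish a symmetric clique, a non-symmetric clique and a general version. Their analysis rearranges plans so that only a few types of connections remain, and its main obstacle is a passenger who uses three planes. Our question comes from this obstacle. Their solver takes exponential time, and they do not measure what connections gain.

In vehicle routing, the gain from intermediate drops has been studied for a single objective. For one capacitated vehicle moving identical items, Charikar, Khuller and Raghavachari \cite{CKR01} bound the gain in tour length by $4$, and He and Zhang \cite{HZ26} lower this bound to $2$. B\"artschi et al.\ \cite{B17} show that collaboration between heterogeneous agents saves a factor of at most $2$ in total energy, which is tight. For the makespan of $q$ vehicles with many origins and destinations, G{\o}rtz, Nagarajan and Ravi \cite{GNR11} exhibit a gap of $\Omega(\sqrt q)$ without capacities. With capacities, they give an $O(\log^3 n)$-approximation on $n$ points that drops each object at most once on its way. These results do not preserve a second, unrelated objective.

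In scheduling, preemption on unrelated machines gains a worst-case factor of exactly $4$ \cite{CSV12}, and $k$ preemptions per job are studied in \cite{AAB21}. Our planes are identical, and our constant $4$ has a different origin. We borrow three standard tools: list scheduling \cite{G66}, averaging over the shifts of a periodic cut \cite{HM85} (also used in \cite{CKR01,HZ26}), and rounding for constrained shortest paths \cite{H92}.

\subsection{Our Contribution}

Call a plan \emph{direct} if it has no connection; stopovers are allowed. We determine the worst ratio between the best direct makespan and the best makespan, for the same fleet and budget, in each of the three versions of the problem. It is $3/2$ for symmetric cliques and $3p/(p+2)$ for non-symmetric cliques, both under the triangle inequality, and it is $4$ for general graphs. With an unlimited budget the ratio stays below $3$ on every graph, so the step from $3$ to $4$ is caused by the second objective.

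For $k\geq1$ connections per passenger, we prove that a factor arbitrarily close to $1+1/k$ can be lost on general graphs. In particular, no fixed number of connections suffices to reach every Pareto front. We prove the matching upper bound once planes, passengers and budget are scaled up together. Whether this scaling is needed remains open.

The bound $4$ is achieved by plans that use only two distinct routes, which leads to the approximation algorithm. All our bounds rest on one observation: the empty flights of a plan can be chained into trips from the goal to the initial city, whose clock is set back at each connection by the time the passenger waits there.

\subsection{Outline}

Section~\ref{sec:direct} defines the problems and proves the upper bounds for direct plans. Section~\ref{sec:k} treats $k$ connections. Section~\ref{sec:lower} builds one family of instances showing that both $4$ and $1+1/k$ are tight. Section~\ref{sec:algo} gives the algorithm.

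\section{Direct Plans for \MZ\ problems}
\label{sec:direct}

\subsection{Instances and Plans}

An instance $\Pi$ consists of:
\begin{itemize}
\item a connected undirected graph of cities, with two \emph{terminals} $I$ and $G$, the other cities being \emph{central};
\item a positive integer duration for each edge;
\item an integer landing cost $c_v\geq0$ for each city $v$, with $c_I=c_G=0$;
\item $p\geq1$ planes of capacity one and $t\geq p$ passengers, all initially in $I$.
\end{itemize}
Rational data reduce to this case by a change of units. In a \emph{clique} instance, all pairs of cities except $\{I,G\}$ are adjacent, and the triangle inequality holds:
\begin{equation}
\text{every edge is a shortest walk between its ends.}\tag{A$\Delta$}
\end{equation}
We then write $d_v$ and $\bar d_v$ for the durations of $Iv$ and $vG$. The clique is \emph{symmetric} if $d_v=\bar d_v$ for all central $v$.

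A \emph{flight} is one traversal of an edge. A \emph{move} is a walk with a timetable, that is, a start time, a departure time for each flight and an end time. It may include waiting. A \emph{leg} is a move made empty, possibly without any flight. A \emph{ride} is a move of at least one flight with one passenger on board throughout.

A \emph{plan} gives each plane an alternating sequence leg, ride, leg, \dots, leg. The first leg starts in $I$ at time $0$, and each later move starts where and when the previous one ends. The rides of each passenger must form a walk from $I$ to $G$, each ride starting no earlier than the previous one ends. Two consecutive rides of a passenger form a \emph{connection}, even if the same plane flies both. The time between them is its \emph{layover}. The makespan is the last end time of a move, and the cost is the sum of the landing costs of all flights.

Let $\mu(\Pi,C)$ be the least makespan of a plan of cost at most $C$. Let $\mu_k(\Pi,C)$ be the same quantity when each passenger has at most $k$ connections. As functions of $C$, they describe the true and the restricted Pareto fronts. Rounding all times down keeps a plan valid, so finite values are attained by plans with integer times. We only consider budgets with $\mu(\Pi,C)<\infty$.

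A \emph{route} is a walk between $I$ and $G$. If every flight between $u$ and $v$ is charged $(c_u+c_v)/2$, the total charge of a route equals its landing cost. Hence the cost and the duration of a route $R$, written $\cost(R)$ and $\dur(R)$, depend only on the multiset of its undirected edges.

\stmt{Definition} (Return) A \emph{return} is a sequence of legs $\lambda_0,\dots,\lambda_m$ forming a walk from $G$ to $I$, together with connections $\gamma_1,\dots,\gamma_m$, such that for each $i$:
\begin{itemize}
\item $\lambda_{i-1}$ is the leg just before the second ride of $\gamma_i$;
\item $\lambda_i$ is the leg just after the first ride of $\gamma_i$.
\end{itemize}
In words, we follow an empty plane until it collects a waiting passenger, and we continue with the plane that left her there.

\stmt{Property I} Every plan has $t-p$ returns, no two of which share a leg or a connection. If the makespan is $M$ and $\gamma_i$ has layover $\delta_i$, the flights of consecutive legs $\lambda_a,\dots,\lambda_b$ of a return last at most
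\begin{equation}\label{eq:piece}
M+\delta_{a+1}+\dots+\delta_b .
\end{equation}

\stmt{Proof} For each connection, draw an arc from the leg before its second ride to the leg after its first ride. Every leg has at most one incoming and one outgoing arc, so the legs are partitioned into paths and cycles. Exactly $t$ paths end with a leg that precedes the first ride of a passenger, hence end in $I$. A path starts either with the first leg of a plane, or with a leg that follows the last ride of a passenger. Thus at least $t-p$ of these $t$ paths start in $G$. We keep exactly $t-p$ of them.

The leg $\lambda_i$ starts $\delta_i$ time units before $\lambda_{i-1}$ ends. The elapsed times of $\lambda_a,\dots,\lambda_b$ therefore add up to the end time of $\lambda_b$, minus the start time of $\lambda_a$, plus $\delta_{a+1}+\dots+\delta_b$. \done

We call \emph{strands} the $t$ routes of the passengers and the $t-p$ routes of these returns. They use disjoint sets of flights. In a plan of cost at most $C$ and makespan $M$, the $2t-p$ strands thus have total cost at most $C$ and total duration at most $pM$.

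Conversely, a plane that is given $2j+1$ routes can fly them alternately loaded and empty, and deliver $j+1$ passengers. Any assignment of $2t-p$ routes that gives each plane an odd number of them is therefore a direct plan.

\stmt{Property II} Any $2t-p$ routes, of total duration at most $D$ and each of duration at most $\ell$, can be flown by a direct plan of makespan at most $\max\{\ell,\,3D/(p+2)\}$.

\stmt{Proof} Give one of the $p$ longest routes to each plane. Group the others in pairs, and give the pairs one after the other to a currently least loaded plane. A pair has duration $y\leq 2D/(p+2)$, because $p$ other routes are at least as long as both its members. Just after receiving it, the plane has load at most
\[
\frac{D-y}{p}+y\;\leq\;\frac Dp\Bigl(1+\frac{2(p-1)}{p+2}\Bigr)=\frac{3D}{p+2}. \tag*{$\square$}
\]

For the rest of this section, we fix a plan with integer times, cost at most $C$ and makespan $M=\mu(\Pi,C)$.

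\subsection{Symmetric \MZ}

\stmt{Proposition I} On a symmetric clique, $\mu_0(\Pi,C)\leq\frac32\,\mu(\Pi,C)$. Equality is possible.

\stmt{Proof} Cut the walk of each plane at every landing in a terminal, and discard what follows the last cut. Each strand ends with such a landing, so we obtain at least $2t-p$ pieces. A piece joins two terminals, possibly equal, through some central city $v$. It costs at least $c_v$, and it lasts at least $2d_v$ by symmetry and (A$\Delta$). Replace it by the route $I,v,G$. Each plane now holds routes of total duration at most $M$.

While some plane holds no route, give it one from a plane that holds at least two. Then delete routes from planes that hold at least two, until exactly $2t-p$ remain. The number of planes holding an even number of routes is now even, because $(2t-p)-p$ is even. Pair these planes. In each pair, one plane passes its shortest route, of duration at most $M/2$, to the other. This gives a direct plan of cost at most $C$ and makespan at most $3M/2$. For equality, take $p=2$ in the example of the next proof. \done

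\subsection{Non-Symmetric Clique \MZ}

\stmt{Proposition II} On a clique, $\mu_0(\Pi,C)\leq\frac{3p}{p+2}\,\mu(\Pi,C)$. Equality is possible for every $p\geq2$.

\stmt{Proof} We claim that every strand contains a central city $v$ with $d_v+\bar d_v\leq M$. By (A$\Delta$), this holds for every central city visited by a passenger. This settles the passenger routes, and the returns that have a connection in a central city. In any other return, all legs join terminals. One of them goes from $G$ to $I$ in time at most $M$, and we take a central city on it.

Replace each strand by the route $I,v,G$, which increases neither its cost nor its duration. Property II with $\ell=M$ and $D=pM$ gives the bound.

For equality, take cities $I=v_0,v_1,\dots,v_p=G$, let the edge $v_iv_j$ have duration $|i-j|$, let $t=p+1$, and let $C$ be large. Writing $\Rightarrow$ for loaded and $\to$ for empty travel, plane $j\in\{1,\dots,p\}$ flies
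\[
I\Rightarrow v_j\to v_{j-1}\Rightarrow G,
\]
where a trip from $I$ to $G$ passes through $v_1$. Plane $1$ boards the extra passenger in $I$. Plane $j\geq2$ collects at time $j+1$ the passenger left at time $j-1$ by plane $j-1$. The makespan is $p+2$. In a direct plan some plane delivers two passengers, which takes at least $3p$. \done

\stmt{Remark} If the budget is unlimited, the same bound holds on every graph: replace all strands by a shortest route.

\stmt{Remark} The example shows that the classification in \cite[Section 2.3]{QSD23}, which we do not use, misses some optimal plans. For $t=p+1$, it requires either a plane that flies back from $G$ to $I$, or two round trips, one from each terminal, that meet in some $v_j$. One of these round trips lasts at least $p$, and its plane must also cross from $I$ to $G$. Both options take at least $2p$, which exceeds $p+2$ for $p\geq3$.

\subsection{General \MZ}

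On a general graph, a return may be much longer than $M$ and have no shortcut of the same cost. By \eqref{eq:piece}, however, a long return uses a large total layover, and each passenger supplies at most $M$ of it. This lets us cut the returns and complete the pieces with passenger routes, using no passenger more than once on average.

\stmt{Property III} There is a finite family of routes $R$, each of duration at most $4M$, with weights $x_R\geq0$ such that
\begin{equation}\label{eq:lp}
\sum_R x_R=2t-p,\qquad \sum_R x_R\cost(R)\leq C,\qquad \sum_R x_R\dur(R)\leq pM .
\end{equation}

\stmt{Proof} Fix $\theta\in\{0,\dots,M-1\}$. In each return, put $D_i=\delta_1+\dots+\delta_i$, and \emph{mark} the connection $\gamma_i$ if $[D_{i-1},D_i)$ contains an integer congruent to $\theta$ modulo $M$. Since $\delta_i\leq M$, the connection $\gamma_i$ is marked for exactly $\delta_i$ values of $\theta$.

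Cut each return at its marked connections. The layovers inside a piece add up to less than $M$, so the piece lasts at most $2M$ by \eqref{eq:piece}. Suppose that the piece starts at the marked connection $\gamma$ and ends at the marked connection $\gamma'$. We complete it into a route made of:
\begin{enumerate}
\item the route of the passenger of $\gamma'$, from $I$ up to $\gamma'$;
\item the piece, traversed backwards from $\gamma'$ to $\gamma$;
\item the route of the passenger of $\gamma$, from $\gamma$ up to $G$.
\end{enumerate}
Part 1 is omitted for the last piece of a return, and part 3 for the first piece. The route lasts at most $M+2M+M$. We give weight $1/M$ to the route obtained from each piece and each $\theta$.

For a passenger $P$, let $w_P$ be the total layover of those of her connections that belong to the $t-p$ returns, divided by $M$. Then $w_P\leq1$, and $w_P$ is her average number of marked connections. We add her own route to the family, with weight $1-w_P$.

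Each mark creates one more piece, so the total weight is
\[
(t-p)+\sum_P w_P+\sum_P(1-w_P)=2t-p .
\]
A marked connection of $P$ ends one piece and starts the next. It therefore uses the part of her route before it once, and the part after it once. Hence every flight of $P$ is used with total weight $w_P+(1-w_P)=1$. Every flight of a return is also used with total weight $1$. The weighted cost and duration are thus those of the strands. \done

\stmt{Proposition III} On any instance, $\mu_0(\Pi,C)\leq4\,\mu(\Pi,C)$. A direct plan within this bound exists that uses at most two distinct routes.

\stmt{Proof} Suppose first that $p\geq2$. On the family of Property III, minimize $\sum x_R\dur(R)$ over $x\geq0$, subject to the first two constraints of \eqref{eq:lp}. A basic optimal solution satisfies all of \eqref{eq:lp} and has at most two non-zero weights. If one of the two routes is neither longer nor more expensive than the other, move all the weight to it. If a single route remains, apply Property II to $2t-p$ copies of it.

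Otherwise, let $L$ be the cheaper route, $z>0$ its weight, and $S$ the other route. Take $\lceil z\rceil$ copies of $L$ and $2t-p-\lceil z\rceil$ copies of $S$. Their cost is at most $C$. One plane flies one copy of $L$ and nothing else. Of each route there remain no more copies than its weight, so the remaining routes last at most $pM$ in total. Their number is $2(t-1)-(p-1)$. By Property II, the other $p-1$ planes fly them within $\max\{4M,\,3pM/(p+1)\}=4M$.

If $p=1$, start instead from the strands with weights $1$. They satisfy \eqref{eq:lp} and each lasts at most $M$. The same rounding gives routes of total duration at most $2M$, and the single plane flies them all. \done

Thus a budget that can be met at all can be met without connections, at a loss that depends neither on the graph nor on the fleet. Section~\ref{sec:lower} shows that the estimate $M+2M+M$ cannot be improved.

\section{Plans with $k$ Connections}
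\label{sec:k}

Let $N\Pi$ be the instance on the same graph with $Np$ planes and $Nt$ passengers. Running $N$ copies of a plan shows that $\mu(N\Pi,NC)\leq\mu(\Pi,C)$. We now stagger these copies. A passenger dropped by one copy can then often be collected at the same instant by another. The two planes exchange their roles, and she stays on board.

\stmt{Proposition IV} Let $k\geq1$ and $M=\mu(\Pi,C)$. For every integer $N\geq M^2/k$,
\[
\mu_k(N\Pi,NC)\leq\Bigl(1+\frac1k\Bigr)M .
\]

\stmt{Proof} Take a plan with integer times, cost at most $C$ and makespan $M$. Let $q=\lfloor kN/M\rfloor\geq M$, and measure time in \emph{ticks} of length $1/q$. The plan lasts $qM\leq kN$ ticks. For each move $\sigma$ and each $x\in\{0,\dots,N-1\}$, let $(\sigma,x)$ be a copy of $\sigma$ delayed by $x$ ticks. These copies cost at most $NC$ in total.

\emph{Planes.} We say which copy follows which. If $\sigma'$ follows $\sigma$ on a plane, and $\sigma$ is the last ride of a passenger or $\sigma'$ is the first ride of a passenger, then $(\sigma',x)$ follows $(\sigma,x)$. Every other succession of the original plan belongs to a connection. Consider one, with rides $\rho,\rho'$ and a layover of $\delta$ ticks. Let $\lambda$ be the leg after $\rho$, and $\lambda'$ the leg before $\rho'$. The successors are
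\[
(\rho,x)\mapsto\begin{cases}(\rho',x-\delta)&\text{if }x\geq\delta,\\ (\lambda,x)&\text{otherwise,}\end{cases}
\qquad
(\lambda',x)\mapsto\begin{cases}(\lambda,x+\delta)&\text{if }x+\delta<N,\\ (\rho',x)&\text{otherwise.}\end{cases}
\]
Each copy of $\rho'$ and of $\lambda$ gets exactly one predecessor. In all four cases, the successor starts where and when its predecessor ends.

The copies are thus partitioned into cycles and into $Np$ paths, which start with the copies of the first legs. No time elapses along a cycle, so it contains no flight and we discard it. We give each path to one plane, which waits in $I$ until the path starts.

\emph{Passengers.} Each passenger has $N$ copies, one on each copy of her first ride. At a connection, the passenger of $(\rho,x)$ continues on $(\rho',(x-\delta)\bmod N)$. This is a bijection between the copies of the two rides. If $x\geq\delta$, the same plane flies both rides in succession, and we merge them. If $x<\delta$, then $(\rho,x)$ ends before any copy of $\rho'$ starts, and we obtain a valid connection. After merging consecutive legs as well, we have a plan for $N\Pi$.

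\emph{Bounds.} Let a passenger have first delay $x_0$ and last delay $x_1$, and let $\Delta\leq kN$ be her total layover in the original plan. Then $x_1=x_0-\Delta+Nw$ for an integer $w$, to which each of her remaining connections contributes at least $1$. Since $Nw\leq N-1+kN$, she has at most $k$ connections.

In the original unit, the makespan is at most $M+(N-1)/q$. Moreover
\[
(M+1)q\geq(kN-M+1)+M>kN ,
\]
so the integer $y=\mu_k(N\Pi,NC)-M$ satisfies $ky<M+1$. Hence $y\leq M/k$. \done

\section{Extremal Instances}
\label{sec:lower}

\stmt{Proposition V} Let $\alpha_0=4$, and $\alpha_k=1+1/k$ for $k\geq1$. For all $k\geq0$ and $\varepsilon>0$, there are a general instance $\Pi$ satisfying (A$\Delta$) and a budget $C$ such that
\[
\mu_k(N\Pi,NC)\geq(\alpha_k-\varepsilon)\,\mu(\Pi,C)\qquad\text{for every }N\geq1 .
\]

We first design a plan, and then choose the graph and the costs around it. In this plan, $B$ passengers spend almost all their time waiting, and together they serve $kB+1$ cheap but long returns. The budget will not pay for any more such passengers.

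\subsection{Construction}

Fix integers $k\geq1$ and $H\geq1$, and put
\[
M=kH+1,\qquad B=2H,\qquad r=kB+1 .
\]
We begin with an auxiliary multigraph, in which durations may be zero and costs lie on the edges. Its durations are called \emph{nominal}. Its cities have consecutive integer ranks in the order
\[
I=l_M,\ l_{M-1},\dots,l_0,\quad z_1,\dots,z_k,\quad u_1,\dots,u_B,\quad e_0,\dots,e_{M-1},\ e_M=G .
\]
We also write $u_0=l_0$. The planes fly the itineraries below, where each arrow carries its nominal duration. The edges are exactly those that occur in this list, edges with the same ends and the same duration being identified.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|l|l}
\text{type}&\text{itinerary}&\text{number of planes}\\\hline
1& I\full{M-1}l_i\void{1}l_{i+1}\full{0}G & r\text{ for each }0\leq i<M\\
2& I\full{0}e_{i+1}\void{1}e_i\full{M-1}G & r\text{ for each }0\leq i<M\\
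3& I\full{0}z_1\void{M}l_0\full{0}G & B\\
4& I\full{0}e_0\void{jH}z_j\full{0}z_{j+1}\void{M-jH}l_0\full{0}G & B\text{ for each }1\leq j<k\\
5& I\full{0}e_0\void{kH}z_k\full{0}u_b\void{1}u_{b-1}\full{0}G & 1\text{ for each }1\leq b\leq B\\
6& I\full{0}e_0\void{M}u_B\full{0}G & 1
\end{array}
\]
Let $p$ be the number of these planes. Each starts with a passenger, and the $r$ planes of type 1 with $i=M-1$ board another one in $I$. So we put $t=p+r$.

Every itinerary lasts exactly $M$. When no plane waits, passengers are dropped and collected in the central cities as follows.
\[
\begin{array}{c|c|c|c}
\text{city}&\text{number dropped, and collected}&\text{dropped at}&\text{collected at}\\\hline
l_i\ (0\leq i<M)& r& M-1& M\\
z_j\ (1\leq j\leq k)& B& (j-1)H& jH\\
u_b\ (1\leq b\leq B)& 1& M-1& M\\
e_i\ (0\leq i<M)& r& 0& 1
\end{array}
\]
In particular, types 3, 4 and 5 collect $B+(k-1)B+1=r$ passengers in $l_0$, and types 4, 5 and 6 drop $(k-1)B+B+1=r$ passengers in $e_0$. Loaded flights increase the rank and empty flights decrease it. Since every dropped passenger is collected later, all passengers reach $G$.

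Call \emph{toll} an edge of nominal duration $0$ with an end in a terminal. The cost of an edge is twice the absolute difference between the ranks of its ends, plus $1$ if it is a toll. Let $K$ be twice the difference between the ranks of $G$ and $I$.

Apart from tolls, the loaded flights cost $tK$. The empty flights cost $tK-pK=rK$, because every plane goes from $I$ to $G$. Planes of types 1 and 2 pay one toll, and the other $(k+1)B+1=r+B$ planes pay two. This makes $p+r+B=t+B$ tolls, so the total cost is
\[
C=(t+r)K+t+B .
\]

To obtain $\Pi$, fix an integer $Q\geq5$. Replace each edge of nominal duration $d$ and cost $c$ by two edges of duration $Qd+1$, through a new \emph{midpoint} city of landing cost $c$. All other cities have landing cost $0$. The two edges at a midpoint have the same duration, so (A$\Delta$) holds.

An itinerary has at most five auxiliary edges. If no plane waits, an event of nominal time $\tau$ therefore occurs in $[2Q\tau,\,2Q\tau+10]$. All nominal layovers are at least $1$, so the connections remain valid, and
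\begin{equation}\label{eq:opt}
\mu(\Pi,C)\leq 2QM+10 .
\end{equation}

\subsection{Cheap Routes}

Read a route of $\Pi$ from $I$ to $G$. It costs at least $K$. If it turns back at a midpoint, or traverses an auxiliary edge towards a lower rank, it costs at least $K+2$. Otherwise it follows a path of increasing rank in the auxiliary multigraph, and it costs $K$ plus its number of tolls.

Call an increasing path \emph{free} if it has no toll, so that the routes of cost $K$ are the free ones. Call \emph{deep} the cities $z_1,\dots,z_k$ and $u_H,\dots,u_B$. The next property is stated in the auxiliary multigraph. Real durations are at least $2Q$ times the nominal ones.

\stmt{Property IV}
\begin{enumerate}
\item A free path from $I$ to a deep city, or from a deep city to $G$, lasts at least $M+H-1$.
\item A free route has a subpath of at least two edges that lasts at least $M+H$ and whose inner cities are all deep.
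\item A free route lasts at least $3M+H-2$.
\end{enumerate}

\stmt{Proof} A free path from $I$ can leave the cities $l_i$ only through $l_0$. To reach $l_0$ it uses an edge of duration $M-1$ or $M$ unit edges, so it needs at least $M-1$. Symmetrically, a free path that enters the cities $e_i$ does so through $e_0$, and then needs at least $M-1$ to reach $G$. Between $l_0$ and $e_0$, the edges and their durations are
\[
\begin{array}{c|c|c|c|c}
l_0z_j & z_jz_{j+1},\ z_ku_b & z_je_0 & u_{b-1}u_b & u_Be_0\\\hline
M-(j-1)H>H & 0 & jH & 1 & M
\end{array}
\]
From $l_0$, a deep city is reached through an edge $l_0z_j$ or through at least $H$ unit edges. Every edge of the table that enters $e_0$ lasts at least $H$. This proves the first point.

For the second point, there are three cases.
\begin{itemize}
\item The route avoids $u_1,\dots,u_B$. Then it contains $l_0,z_j,\dots,z_{j'},e_0$ with $j'\geq j$, which lasts $M+(j'-j+1)H$.
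\item It contains $u_H$. Then it contains $u_H,\dots,u_B,e_0$, which lasts $H+M$.
\item It contains some $u_b$ with $b\geq1$, but not $u_H$. Then it contains $l_0,z_j,\dots,z_k,u_b,\dots,u_B,e_0$ for some $b>H$, which lasts more than $H+M$.
\end{itemize}
In each case the subpath lies between $l_0$ and $e_0$. Adding $M-1$ on both sides gives the third point. \done

\subsection{Lower Bounds}

\stmt{Proof of Proposition V for $k\geq1$} Consider a plan for $N\Pi$ with at most $k$ connections per passenger and makespan less than $2Q(M+H-1)$. We show that its $Nt$ passenger routes and $Nr$ returns cost more than $NC$.

By Property IV.3, no passenger route is free, so each costs at least $K+1$. Call a passenger \emph{expensive} if her route costs at least $K+2$. Any other passenger follows an increasing path with a single toll. If this path contained a deep city, the part before it or the part after it would be free, against Property IV.1. So only expensive passengers visit a deep city, or the midpoint of an edge with a deep end.

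A return of cost $K$ is a free route flown backwards. The subpath given by Property IV.2 is too long to lie in one leg. Hence a connection of this return takes place strictly inside the subpath, and its passenger is expensive. Distinct returns have distinct connections. If $f$ returns have cost $K$, there are thus at least $f/k$ expensive passengers. The other $Nr-f$ returns cost at least $K+1$ each. The plan therefore costs at least
\[
N(t+r)K+Nt+\frac fk+(Nr-f)\;\geq\;N\Bigl((t+r)K+t+\frac rk\Bigr)=NC+\frac Nk .
\]
It follows that $\mu_k(N\Pi,NC)\geq2Q(M+H-1)=2Q(k+1)H$. By \eqref{eq:opt},
\[
\frac{\mu_k(N\Pi,NC)}{\mu(\Pi,C)}\geq\frac{2Q(k+1)H}{2Q(kH+1)+10},
\]
which tends to $1+1/k$ as $H\to\infty$. \done

\stmt{Proof of Proposition V for $k=0$} Use the instance built for one connection, so that $M=H+1$ and $r=B+1$. In a direct plan, every strand is a single move. If the makespan is less than $2Q(4M-3)$, no strand is free by Property IV.3. The cost is then at least $N(t+r)(K+1)=NC+N$. Hence
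\[
\frac{\mu_0(N\Pi,NC)}{\mu(\Pi,C)}\geq\frac{2Q(4M-3)}{2QM+10},
\]
which tends to $4$ as $H\to\infty$. \done

With $N=1$, this shows that Proposition III is tight. To compare the two fronts when both may benefit from scaling, put
\[
\bar\mu(\Pi,C)=\min_{N\geq1}\mu(N\Pi,NC),\qquad \bar\mu_k(\Pi,C)=\min_{N\geq1}\mu_k(N\Pi,NC).
\]

\stmt{Corollary I} Over all general instances and feasible budgets,
\[
\sup\frac{\mu_0}{\mu}=\sup\frac{\bar\mu_0}{\bar\mu}=4,\qquad \sup\frac{\bar\mu_k}{\bar\mu}=1+\frac1k\quad(k\geq1).
\]

\stmt{Proof} The upper bounds follow from Propositions III and IV, applied for the barred ratios to a multiple of $\Pi$ that attains $\bar\mu$. The lower bounds follow from Proposition V and $\bar\mu\leq\mu$. \done

\section{Application: Approximating the Pareto Front}
\label{sec:algo}

The treatment of general graphs in \cite{QSD23} lists all non-dominated routes, of which there may be exponentially many. By Proposition III, pairs of routes from a short list are enough for an approximation.

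\stmt{Corollary II} Given an instance $\Pi$ and a rational $\varepsilon\in(0,1]$, one can compute a set of direct plans with the following property, in time polynomial in the encoding length of the input, $t$ and $1/\varepsilon$. For every plan of cost $C$ and makespan $M$, the set contains a plan of cost at most $C$ and makespan at most $(4+\varepsilon)M$.

\stmt{Proof} Let $n$ be the number of cities. We build a list of routes by the usual rounding \cite{H92}. For each power of two $\Theta\geq1$ not exceeding the sum of all edge durations, round the durations up to multiples of the unit $\varepsilon\Theta/(4n)$. A simple path with duration in $[\Theta,2\Theta)$ gains at most $\varepsilon\Theta/4$, and has at most $8n/\varepsilon+n$ units. For each number of units up to this bound, dynamic programming finds a cheapest route with that rounded duration, if there is one. We add it to the list. Every route contains a simple path from $I$ to $G$. So for every route, the list has one that is no more expensive and at most $1+\varepsilon/4$ times as long.

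Now enumerate the ordered pairs $(L,S)$ of listed routes, and the ways to split $2t-p$ copies between them. For each choice, output the plan of Property II. If $p\geq2$ and $L$ occurs, also output the plan in which one plane flies one copy of $L$ and Property II is applied to the rest.

Replace the routes of Proposition III by their substitutes in the list. The resulting choice is enumerated, and its cost is no larger. The makespan bound in that proof depends only on the longest route and on the total duration, so it is multiplied by at most $1+\varepsilon/4$. \done

\section{Conclusion and Perspectives}

We determined what connections are worth under a cost budget in the three versions of \MZ. The factors $3/2$, $3$ and $4$ separate the versions by how strongly they can reward a planner that synchronizes its planes. For scaled-up general instances, the worst-case factors for $0,1,2,3,\dots$ connections per passenger are $4,\,2,\,3/2,\,4/3,\dots$ The instances of Section~\ref{sec:lower} are explicit, and could serve as tests of this ability.

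Two questions remain. For $k\geq1$ without scaling, we only know that the worst ratio $\mu_k/\mu$ lies between $1+1/k$ and $4$. We also do not know whether a polynomial-time algorithm that respects the budget exactly can achieve a factor below $4$. By Proposition V, such an algorithm would have to use connections.

\end{document}
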